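# Minimax rates for multistage sampling procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a parameter can be estimated when the design is chosen in two stages. The answer is an iterated Hellinger modulus of continuity, a multistage counterpart of the modulus of Donoho and Liu. It bounds the error of every procedure from below. It is attained, up to a factor $\log N$ in the sample sizes, whenever the model is a union of $N$ convex sets on each of which the parameter is nearly constant. These sets need not satisfy any smoothness or entropy condition. The characterization extends to any number of stages if nuisance parameters may change between stages. If they cannot, it fails in general from three stages on. For $d$-dimensional M-estimands in convex models, under a curvature condition, two stages improve the exponent of the one-stage rate exactly when fully sequential sampling does. Each added stage then recovers at least a fraction $1/(d+1)$ of the remaining gain.

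## 1. Introduction

In a multistage experiment the covariate values are chosen in a few batches, and each batch may be planned in the light of the responses already seen. Mallik, Banerjee and Michailidis (2014) developed limit theory for M-estimators under the most common two-stage plan:

1. Spend part of the budget on a fixed design and compute a pilot estimate.
2. Spend the rest near the pilot estimate, and estimate again.

They found faster rates for change-points, isotonic thresholds and cusp-shaped modes, and a slower rate for smooth modes. They also suggested that gains should be expected when the parameter is a local feature of the model. Their theory evaluates a given procedure. It leaves open how well the *best* two-stage procedure can do, and which parameters benefit from a second stage. Three lines of earlier work bear on these questions.

(1) Multistage procedures have been constructed for change-points (Lan, Banerjee and Michailidis, 2009), inverse regression (Tang, Banerjee and Michailidis, 2011) and regression maxima (Belitser, Ghosal and van Zanten, 2012). Lower bounds that depend on the number of batches are known for bandit problems (Perchet et al., 2016; Tuynman and Degenne, 2025). These analyses use the structure of the particular model.

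(2) For one stage there is a general theory. Donoho and Liu (1991) showed that a Hellinger modulus of continuity gives the minimax rate for linear functionals, and some nonlinear ones, over convex classes. Juditsky and Nemirovski (2018) obtained near-optimal estimators for a broad class of functionals over finite unions of convex sets.

(3) There is also a general theory for fully sequential sampling, starting with Chernoff (1959). Foster et al. (2021) introduced an interactive analogue of the modulus. Chen and Rakhlin (2025) showed that a version of it governs estimation over $N$ convex sets, up to a factor $\log N$ and other logarithms. Their procedures revise the design after every observation.

To our knowledge, no comparable result was available for a fixed number $k\ge2$ of stages. The obstacle is already visible for $k=2$. A lower bound based on Hellinger distances lets the experimenter plan stage two as if stage one had located the true distribution to within $n^{-1/2}$. In a nonparametric model, that distribution may not even be consistently estimable. Yet the best second stage design can depend on all of it.

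We show that the bound is nevertheless attained. In place of a pilot estimate we use a random guess at the distribution. The guess may be far from the truth, but it is *calibrated* against finitely many tests, and this suffices for planning the second stage.

Section 2 contains this theorem, the lower bound, and a version for any number of stages. Section 3 characterizes rate acceleration in convex models, and Section 4 shows that the resulting bound is sharp for an isotonic threshold. Section 5 shows that the two-stage theorem has no direct three-stage analogue. Proofs are in the Appendix.

## 2. Problem formulation and general results

Let $\mathcal X$ be a measurable design space, and let $\lambda$ be a probability measure on the response space $\mathcal Y$. A *kernel* is a measurable function $f(x,y)\ge0$ with $\int f(x,y)\lambda(dy)=1$ for all $x$. All kernels in a model are assumed to be bounded by a common constant $B$, whose value plays no part in the results. A *design* is a probability measure $\nu$ on $\mathcal X$. Put
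$$H_\nu(f,g)=\iint(\sqrt f-\sqrt g)^2\,d\lambda\,d\nu .$$

A model is a set $\Theta$. Each $\theta\in\Theta$ specifies a kernel $f^j_\theta$ for every stage $j$, and a parameter $T(\theta)$ in a metric space $(\mathcal T,\rho)$. The model is *stationary* if $f_\theta^j=f_\theta$ for all $j$.

At stage $j$, a $k$-stage procedure chooses $n_j$ design points as a function of the earlier data and an auxiliary random element. The responses are conditionally independent, with density $f_\theta^j(x,\cdot)$ at $x$. The final estimate $\hat T$ may use all the data. The minimax error is
$$R_\delta(n_1,\dots,n_k)=\inf\Big\{w:\ \text{some procedure has }\ \sup_\theta \mathbb P_\theta\big(\rho(\hat T,T(\theta))>w\big)\le\delta\Big\}.$$

We compare it with the value of a deterministic game. Fix $r_1,\dots,r_k>0$. Call $G\subset\Theta$ *$\nu$-confusable at stage $j$* if $H_\nu(f^j_\theta,f^j_{\theta'})\le r_j$ for all $\theta,\theta'\in G$. With $\operatorname{diam}\emptyset=0$, define
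$$V_k(G)=\operatorname{diam}T(G),\qquad V_{j-1}(G)=\inf_\nu\ \sup\{V_j(G'):\ G'\subset G\text{ is $\nu$-confusable at stage }j\}.$$
The *iterated modulus* is
$$\omega(r_1,\dots,r_k)=V_0(\Theta).$$
In each round the experimenter names a design, and nature keeps a subset that this design cannot resolve. For $k=1$ this is the Donoho–Liu modulus, minimized over designs.

**Theorem 1.** *For every model, every $k$ and every $\delta<1/4$,*
$$R_\delta(n_1,\dots,n_k)\ \ge\ \frac12\,\omega\Big(\frac1{16k^2n_1},\dots,\frac1{16k^2n_k}\Big).$$

The proof, in Section A.1, averages the procedure's design under a reference law, as in Foster et al. (2021), and changes the reference at each stage.

For the converse we need convexity, as in the one-stage theory. An *$(N,\varepsilon)$-cover* of a stationary model is a representation $\Theta=\Theta_1\cup\dots\cup\Theta_N$ by nonempty sets such that each $F_i=\{f_\theta:\theta\in\Theta_i\}$ is convex and $\operatorname{diam}T(\Theta_i)\le\varepsilon$. We fix points $t_i\in T(\Theta_i)$. The following is our main result.

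**Theorem 2.** *Suppose a stationary model has an $(N,\varepsilon)$-cover. Let $\delta\in(0,1)$ and $\ell=\log(2N/\delta)$. Then, for all $n_1,n_2$,*
$$R_\delta(n_1,n_2)\ \le\ \omega\Big(\frac{600\,\ell}{n_1},\frac{600\,\ell}{n_2}\Big)+2\varepsilon .$$

Thus the modulus determines the two-stage minimax error for every division of the budget, up to a logarithmic factor in the sample sizes and the tolerance $\varepsilon$. The proof is given in Section A.4.

M-estimands have small covers. This is a quantitative form of the known fact that their level sets are convex (see Gneiting, 2011). When $\Theta$ is itself a set $F$ of kernels, we write $T(f)$.

**Proposition 1.** *Let $F$ be convex and $\mathcal T\subset\mathbb R^d$ bounded. Let $M_f(t)$ be a criterion that is affine in $f$, such as an expected loss. Suppose that, for positive constants $c,C,\alpha,\alpha'$,*
$$c\,|t-T(f)|^{\alpha}\le M_f(t)-M_f(T(f))\le C\,|t-T(f)|^{\alpha'}\qquad(f\in F,\ t\in\mathcal T).$$
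*Then there are $(N,\varepsilon)$-covers with $\log N=O(\log(1/\varepsilon))$. If $\alpha=\alpha'$, the following also holds.*

**(C)** *There is $A\ge1$ such that, for all $t\in\mathcal T$ and $\eta>0$, some convex set $F(t,\eta)$ satisfies*
$$\{f\in F:|T(f)-t|\le\eta\}\subset F(t,\eta)\subset\{f\in F:|T(f)-t|\le A\eta\}.$$

We may therefore take $\varepsilon$ to be any negative power of $n$ and still have $\log N=O(\log n)$, however large $F$ is. The proof is in Section A.6.

Theorem 2 rests on two lemmas. For bounded probability densities $f,g$ with respect to a probability measure $\mu$, write $f[\phi]=\int\phi f\,d\mu$ and
$$D(f,g)=\int\frac{(f-g)^2}{f+g}\,d\mu,\qquad \Psi(f,g;\phi)=2f[\phi]-2g[\phi]-f[\phi^2]-g[\phi^2],$$
with $0/0=0$. Pointwise maximization gives
$$D(f,g)=\max_{|\phi|\le1}\Psi(f,g;\phi).\tag{2.1}$$
Since $\Psi$ is affine in $(f,g)$, the function $D$ is jointly convex. When $\mu=\nu\otimes\lambda$ we write $D_\nu$ and $\Psi_\nu$. Note that $H_\nu\le D_\nu$.

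The first lemma is a version of the classical tests between convex sets (Le Cam, 1973; Birgé, 1983).

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be nonempty convex sets of bounded densities with $D\ge s$ on $\mathcal A\times\mathcal B$. Then some $\phi$ with $|\phi|\le1$ has $\Psi(f,g;\phi)\ge s$ for all $f\in\mathcal A$, $g\in\mathcal B$. Moreover, there is a test of $\mathcal A$ against $\mathcal B$, based on $n$ i.i.d. observations, with both error probabilities at most $e^{-ns/8}$.*

The second lemma supplies the substitute for a pilot estimate. Its test functions may depend on the guess $c$ in an arbitrary way.

**Lemma 2.** *Let $\mathcal C$ be a weakly compact convex set of bounded probability densities in $L^2(\mu)$. For each $c\in\mathcal C$, let $\phi_{c,1},\dots,\phi_{c,L}$ be measurable functions bounded in absolute value by one. From $n$ i.i.d. observations one can construct a finitely supported probability measure $Q$ on $\mathcal C$ with the following property. For every true density $f\in\mathcal C$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
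$$\max_{l\le L}\int\Psi(f,c;\phi_{c,l})\,Q(dc)\le\frac{35\log(2L/\delta)}{n}.$$
*The measure $Q$ has finitely many possible values.*

The construction follows the literature on calibrated and defensive forecasting (Foster and Vohra, 1998; Sandroni, 2003; Vovk, Takemura and Shafer, 2005; Gupta et al., 2022). What we need from it is an error of order $1/n$ that does not depend on $\mathcal C$. The lemmas are proved in Sections A.2 and A.3.

The procedure behind Theorem 2 can now be outlined.

1. Draw the first sample from a nearly optimal opening design of the game.
2. For each guess $c$, let $\nu_c$ be the second design that the game prescribes near $c$. Use duality to express its effectiveness through at most $N^2$ test functions.
3. Calibrate $Q$ against these tests, and draw the second sample from $\int\nu_c\,Q(dc)$.
4. Intersect each $F_i$ with the calibration constraints, and compare the resulting convex sets by Lemma 1.

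We turn to more stages. Batches collected at different times often have different nuisance parameters. Given a cover, define its *model with stage effects* by
$$\bar\Theta=\{(i,f^1,\dots,f^k):\ i\le N,\ f^1,\dots,f^k\in F_i\},\qquad T(i,f^1,\dots,f^k)=t_i,$$
where $f^j$ governs stage $j$. This is a batched analogue of the changing environments of Chen and Rakhlin (2025). Write $\bar R_\delta$ and $\bar\omega$ for its minimax error and iterated modulus.

**Theorem 3.** *For every $k$ and $\delta\in(0,1)$, with $\ell_k=\log(2kN/\delta)$,*
$$\bar R_\delta(n_1,\dots,n_k)\le\bar\omega\Big(\frac{300\,k\,\ell_k}{n_1},\dots,\frac{300\,k\,\ell_k}{n_k}\Big).$$

Theorem 1 applies to $\bar\Theta$ and gives the matching lower bound. The proof of Theorem 3 is in Section A.5. If each $F_i$ is a single kernel there are no stage effects, so finite stationary models are also settled for every $k$.

**Remark 1.** The factor $\log N$ cannot be removed in general. Let $\mathcal X$ be a single point. A standard hypercube packing gives $N$ distributions with pairwise squared Hellinger distances above $r$ and Kullback–Leibler divergences $O(r)$. For the problem of identifying the distribution, $\omega(r,r)=0$. Fano's inequality shows that order $(\log N)/r$ observations are needed.

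**Remark 2.** Consider Gaussian regression with variance $\sigma^2$ and mean functions $|m|\le1$. Suppose the mean functions in each piece form a convex set. Then Theorems 1–3 hold with $H_\nu$ replaced by $\|m-m'\|^2_{L^2(\nu)}$, after the $r_j$ are multiplied by constants depending on $\sigma$.

For the lower bound, use $H_\nu\le\|m-m'\|^2_{L^2(\nu)}/(4\sigma^2)$. For the upper bounds, take $\lambda=N(0,2\sigma^2)$ and enlarge each piece by the finite mixtures of its kernels, assigning to each mixture the parameter of its mean function. The Cauchy–Schwarz inequality gives $\|m-m'\|^2_{L^2(\nu)}\le4(1+\sigma^2)H_\nu$ for such mixtures.

This covers, for instance, change-points with nonparametric levels. The $i$th piece consists of the functions that are at most $-\Delta$ to the left of the $i$th bin and at least $\Delta$ to its right.

## 3. Rate acceleration in convex models

In this section $F$ is a convex stationary model, $\mathcal T\subset\mathbb R^d$ is bounded, and $T$ is nonconstant and satisfies (C). We also assume that $\mathcal X$ is a compact metric space and that $x\mapsto f(x,\cdot)$ is continuous into $L^1(\lambda)$ for each $f\in F$. No uniformity in $f$ is required.

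Say that $a\ge0$ is *attained with $k$ stages* if, for some constant $C$, a sequence of procedures with $n$ observations per stage has
$$\sup_f\mathbb P_f\big(|\hat T-T(f)|>Cn^{-a}\big)\to0 .$$
Let $a_k$ be the supremum of such $a$, so that $a_0=0$. Define $a_\infty$ in the same way for procedures with $n$ stages of one observation each.

The *pointwise modulus* is
$$\omega_*(r)=\sup\Big\{|T(f)-T(g)|:\ \sup_{x}H_{\delta_x}(f,g)\le r\Big\},$$
where $\delta_x$ is the point mass at $x$. It allows the design point to be tailored to the pair being compared, whereas the one-stage modulus $\omega(r)$ requires one design for all pairs. Put
$$b=\liminf_{r\downarrow0}\frac{\log\omega_*(r)}{\log r}.$$

**Theorem 4.** *Under these assumptions,*
$$a_1=\liminf_{r\downarrow0}\frac{\log\omega(r)}{\log r},\qquad a_2=\liminf_{r\downarrow0}\frac{\log\omega(r,r)}{\log r},\qquad a_\infty=b\le1 .$$
*Furthermore, for every $k\ge0$,*
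$$0\le b-a_{k+1}\le\frac{db}{1+db}\,(b-a_k).\tag{3.1}$$
*In particular, the statements $a_2>a_1$, $a_\infty>a_1$ and $b>a_1$ are equivalent.*

The proof is in Section A.7. The theorem gives a precise meaning to the locality suggested by Mallik, Banerjee and Michailidis (2014): a parameter is local when its pointwise modulus has a larger exponent than its one-stage modulus. Exactly these parameters admit a polynomial acceleration, and two stages always achieve one. Since $b\le1$, each stage closes at least a fraction $1/(d+1)$ of the gap to the sequential exponent.

## 4. An isotonic classification problem

We now show that equality can hold in (3.1) for every $k$. Let $Y$ be binary with $\mathbb P(Y=1\mid X=x)=\frac12+\frac14m(x)$. Here $m:[0,1]\to[-1,1]$ is continuous, $m(0)\le0\le m(1)$, and $m(x')-m(x)\ge(x'-x)/2$ for $x'>x$. The parameter is the root of $m$, which is the threshold of the Bayes classifier.

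The model is convex, (C) holds with $A=1$, and $H_\nu$ is comparable to $\|m-m'\|^2_{L^2(\nu)}$. At the root of $m$ we have $|m-m'|\ge|T(m)-T(m')|/2$. The functions $(x-t)/2$ show that this order is attained in the supremum norm. Hence $b=1/2$, and (3.1) gives $a_k\ge(1-3^{-k})/2$.

For the reverse inequality we describe a strategy for nature. Suppose $I=[u,u+\eta]$, $m(u)=-\eta$ and $m(u+\eta)=\eta$. Let $G(I,m)$ consist of the members of the model that agree with $m$ outside the interior of $I$. Their roots fill that interior, so $\operatorname{diam}T(G(I,m))=\eta$.

Given a design $\nu$ and $\eta'\le\eta/4$, the interior of $I$ contains at least $\eta/(2\eta')$ nonoverlapping closed intervals of length $\eta'$. One of them, $I'$, has an interior of $\nu$-measure at most $2\eta'/\eta$. Redefine $m$ on $I$ by linear interpolation, with values $-\eta'$ and $\eta'$ at the ends of $I'$, and call the result $m'$. Its slopes on $I$ are at least $3/4$, so $G(I',m')\subset G(I,m)$. Any two members of $G(I',m')$ have $H_\nu\le C\eta'^3/\eta$.

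For small $r$, nature can therefore start from $m(x)=2x-1$, $\eta=1$, and take $\eta'=(r\eta/C)^{1/3}$ in each round. This gives $\omega(r,\dots,r)\ge c_k\,r^{(1-3^{-k})/2}$. By Theorem 1,
$$a_k=\tfrac12(1-3^{-k}).$$

The two-stage isotonic estimator of Mallik, Banerjee and Michailidis (2014) has pointwise rate $n^{-(1+\gamma)/3}$ for any $0<\gamma<1/3$. Its limiting exponent $4/9$ equals $a_2$. No choice of design, criterion or pooling improves this exponent uniformly over the class.

## 5. A three-stage counterexample

For stationary models, one might expect Theorem 2 to extend to $k$ stages with additional logarithms. It does not.

**Theorem 5.** *For every $k\ge3$ there are constants $r,C>0$, depending only on $k$, with the following property. For each $n$ there is a stationary model, with finite $\mathcal X$ and $\mathcal Y$ and the discrete metric $\rho$, such that:*

*(a) it has an $(N,0)$-cover with $N\le Cn^{2k+2}$;*

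*(b) $\omega(r,r,r)=0$;*

*(c) every $k$-stage procedure with $n$ observations per stage has $\mathbb P_\theta(\hat T\ne T(\theta))\ge1/2$ for some $\theta$.*

A three-stage version of Theorem 2 would solve this problem with $O(\log N)$ observations, whereas a power of $N$ is needed. The construction, in Section A.8, combines pointer chasing (Nisan and Wigderson, 1993; Canonne and Gur, 2017) with the counting argument behind the Johnson bound for Reed–Solomon codes. Its additional ingredient is a design point whose response distribution identifies the pointers, although each observation reveals only one bit about them.

## 6. Conclusions

*The special role of two stages.* After the first stage of a two-stage procedure, it only remains to separate pairs of convex sets. There are at most $N^2$ pairs, so the first stage guess can be calibrated against all of them. With three stages, the relevant tests may depend on second stage data, and Theorem 5 shows that this obstruction is real. Stage effects remove it by decoupling the stages.

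*Stationary models with more stages.* For $k\ge3$, Theorems 1 and 3 bound the minimax error below by $\omega/2$ and above by $\bar\omega+\varepsilon$, at the stated arguments. We do not have a general characterization when these bounds differ.

*Computation and inference.* Our procedures use minimax theorems and are not claimed to be computationally efficient. The results concern rates. They provide a benchmark for simpler procedures, such as those of Mallik, Banerjee and Michailidis (2014), for which limit distributions are available.

## Appendix A: Proofs

We use the following minimax theorem (Fan, 1953). Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $K'$ be a nonempty convex set. Suppose $\Phi:K\times K'\to\mathbb R$ is concave and upper semicontinuous in its first argument, and convex in its second. Then
$$\max_K\inf_{K'}\Phi=\inf_{K'}\max_K\Phi .$$
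The set $\{\phi:|\phi|\le1\}$ is weakly compact in $L^2(\mu)$. On it, $\Psi(f,g;\cdot)$ is concave and norm continuous, hence weakly upper semicontinuous.

### A.1. Proof of Theorem 1

Put $r_j=1/(16k^2n_j)$. Fix a procedure and $0<w<\omega(r_1,\dots,r_k)$. We construct sets $\Theta=G_0\supset G_1\supset\dots\supset G_k$ with $V_j(G_j)>w$, together with points $\theta_j\in G_j$.

Suppose the construction has reached $j-1$. Let $\nu_j$ be the expected empirical distribution of the stage $j$ design points when each earlier stage $l$ is governed by $f^l_{\theta_l}$. Since $V_{j-1}(G_{j-1})>w$, some $\nu_j$-confusable $G_j\subset G_{j-1}$ has $V_j(G_j)>w$. Choose any $\theta_j\in G_j$.

Fix $\theta\in G_k$. Let $\mathbb P^{(j)}$ be the law of the whole experiment when each stage $l\le j$ is governed by $\theta_l$ and the later stages by $\theta$. The laws $\mathbb P^{(j-1)}$ and $\mathbb P^{(j)}$ differ only in the conditional distribution of the stage $j$ responses. Squared Hellinger distance is subadditive over products, so their squared Hellinger distance is at most
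$$n_jH_{\nu_j}(f^j_\theta,f^j_{\theta_j})\le\frac1{16k^2}.$$
Their total variation distance is therefore at most $1/(4k)$.

Hence $\mathbb P_\theta=\mathbb P^{(0)}$ is within $1/4$ of $\mathbb P^{(k)}$, which does not depend on $\theta$. Choose $\theta,\theta'\in G_k$ with $\rho(T(\theta),T(\theta'))>w$. Their laws are within $1/2$ in total variation. Under one of them, the error exceeds $w/2$ with probability at least $1/4$. ∎

### A.2. Proof of Lemma 1

The existence of $\phi$ follows from (2.1) and the minimax theorem. Put
$$u=\inf_{f\in\mathcal A}f[\phi-\phi^2/2],\qquad v=\sup_{g\in\mathcal B}g[\phi+\phi^2/2],$$
so that $u-v\ge s/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $f[e^{-\phi/2}]\le e^{-u/2}$ on $\mathcal A$ and $g[e^{\phi/2}]\le e^{v/2}$ on $\mathcal B$.

Decide for $\mathcal A$ when the sample mean of $\phi$ is at least $(u+v)/2$. By Markov's inequality, each error probability is at most $e^{-n(u-v)/4}\le e^{-ns/8}$. ∎

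### A.3. Proof of Lemma 2

Put $\psi_{c,l}=\phi_{c,l}-c[\phi_{c,l}]$. Then $|\psi_{c,l}|\le2$ and $c[\psi_{c,l}]=0$. Since $f[\psi_{c,l}^2]\le2f[\phi_{c,l}^2]+2c[\phi_{c,l}^2]$,
$$\Psi(f,c;\phi_{c,l})\le2f[\psi_{c,l}]-\tfrac12f[\psi_{c,l}^2].\tag{A.1}$$

*One forecast.* Fix a probability vector $p=(p_1,\dots,p_L)$. For $g\in\mathcal C$ and a finitely supported probability measure $q$ on $\mathcal C$, let
$$\Phi_p(g,q)=\sum_lp_l\int g[\psi_{c,l}]\,q(dc).$$
This is affine in each argument and weakly continuous in $g$. It vanishes when $q$ is the point mass at $g$. By the minimax theorem, some $q$ has $\max_g\Phi_p(g,q)\le1/(2n)$.

Moreover, $\Phi_p$ is $2$-Lipschitz in $p$ for the $\ell^1$ norm. Partitioning the simplex into finitely many small Borel sets gives a measurable map $p\mapsto q(p)$, with finite range, such that
$$\Phi_p(g,q(p))\le1/n\qquad\text{for all }p\text{ and all }g\in\mathcal C.\tag{A.2}$$

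*The sequence of forecasts.* Let $Z_1,\dots,Z_n$ be the observations, and put $K_{0,l}=1$. At step $i$, let $q_i=q(p)$ with $p_l$ proportional to $K_{i-1,l}$. Set
$$\xi_{i,l}=\frac18\int\psi_{c,l}\,q_i(dc),\qquad K_{i,l}=K_{i-1,l}\,\big(1+\xi_{i,l}(Z_i)\big).$$
The function $\xi_{i,l}$ is determined by $Z_1,\dots,Z_{i-1}$, and $|\xi_{i,l}|\le1/4$. Define $Q=n^{-1}\sum_iq_i$.

*The bound.* Let $\kappa_{i,l}=f[1/(1+\xi_{i,l})]$. By (A.1), Jensen's inequality, and the inequality $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,
$$\int\Psi(f,c;\phi_{c,l})\,q_i(dc)\le16\,f[\xi_{i,l}-2\xi_{i,l}^2]\le16(1-\kappa_{i,l})\le-16\log\kappa_{i,l}.\tag{A.3}$$

By (A.2) with $g=f$, each step multiplies the conditional expectation of $\sum_lK_{i,l}$ by at most $1+1/(8n)$. Thus $\mathbb E\sum_lK_{n,l}\le Le^{1/8}$. Successive conditioning also shows that $(K_{n,l}\prod_i\kappa_{i,l})^{-1}$ has mean one for each $l$.

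By Markov's inequality, with probability at least $1-\delta$, for all $l$,
$$K_{n,l}\le\frac{2Le^{1/8}}\delta,\qquad\Big(K_{n,l}\prod_i\kappa_{i,l}\Big)^{-1}\le\frac{2L}\delta .$$
On this event, $-\sum_i\log\kappa_{i,l}\le2\log(2L/\delta)+1/8$. Averaging (A.3) over $i$ gives the bound $(32\log(2L/\delta)+2)/n$. This suffices because $2<3\log2$. ∎

### A.4. Proof of Theorem 2

Put $r_j=600\ell/n_j$ and fix $w>\omega(r_1,r_2)$. Choose $\nu_1$ such that $V_1(G)<w$ for every $G$ that is $\nu_1$-confusable at stage one. Say that indices $i<j$ *conflict* if $\rho(T(\theta),T(\theta'))\ge w$ for all $\theta\in\Theta_i$ and $\theta'\in\Theta_j$.

*Step 1: a design for each guess.* Let $\mathcal C$ be the set of all probability densities with respect to $\nu_1\otimes\lambda$ that are bounded by $B$. It is convex and weakly compact in $L^2$. For $c\in\mathcal C$, put
$$G_c=\{\theta:D_{\nu_1}(f_\theta,c)\le r_1/4\}.$$
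Since $H\le D$ and $\sqrt H$ satisfies the triangle inequality, $G_c$ is $\nu_1$-confusable. So $V_1(G_c)<w$. Hence there is a design $\nu_c$ such that $H_{\nu_c}(f_\theta,f_{\theta'})>r_2$ whenever $\theta,\theta'\in G_c$ and $\rho(T(\theta),T(\theta'))\ge w$.

For a conflicting pair $(i,j)$, it follows that
$$\frac{D_{\nu_1}(f,c)+D_{\nu_1}(g,c)}{r_1}+\frac{D_{\nu_c}(f,g)}{r_2}\ge\frac14\qquad(f\in F_i,\ g\in F_j).$$
Indeed, either one of the two members lies outside $G_c$, or the last term exceeds one.

*Step 2: linearization.* Express the first two divergences by (2.1). Apply the minimax theorem, maximizing over pairs of test functions and minimizing over the convex set $F_i\times F_j$. We obtain functions $\phi_{c,ij}$ and $\phi_{c,ji}$, bounded by one, such that
$$\frac{\Psi_{\nu_1}(f,c;\phi_{c,ij})+\Psi_{\nu_1}(g,c;\phi_{c,ji})}{r_1}+\frac{D_{\nu_c}(f,g)}{r_2}\ge\frac14\qquad(f\in F_i,\ g\in F_j).\tag{A.4}$$
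Set $\phi_{c,ij}=0$ for all remaining ordered pairs.

*Step 3: the first stage.* Draw $n_1$ design points independently from $\nu_1$. Apply Lemma 2 with these $N^2$ tests and error probability $\delta/2$, obtaining $Q$. Let $W$ be the set of kernels $f$ such that
$$\int\Psi_{\nu_1}(f,c;\phi_{c,ij})\,Q(dc)\le\frac{70\,\ell}{n_1}=\frac{7r_1}{60}\qquad\text{for all }i,j.$$
These constraints are affine in $f$, so every $F_i\cap W$ is convex. Since $\log(4N^2/\delta)\le2\ell$, the true kernel lies in $W$ with probability at least $1-\delta/2$.

*Step 4: the second stage.* Draw $n_2$ points independently from $\nu_2=\int\nu_c\,Q(dc)$. The divergence $D_\nu$ is linear in $\nu$. Integrating (A.4) against $Q$ therefore shows that, for every conflicting pair,
$$D_{\nu_2}(f,g)\ge r_2\Big(\frac14-\frac{14}{60}\Big)=\frac{10\,\ell}{n_2}\qquad(f\in F_i\cap W,\ g\in F_j\cap W).$$

Discard the indices for which $F_i\cap W$ is empty. Compare each remaining conflicting pair by the test of Lemma 1, using the second stage data. Output $t_j$ for a remaining index $j$ that loses no test, or $t_1$ if there is none. The procedure is measurable because $Q$ has finitely many possible values.

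Suppose the truth is $\theta\in\Theta_i$, and condition on first stage data for which $f_\theta\in W$. The probability that $i$ loses a test is at most $Ne^{-10\ell/8}\le\delta/2$. If it loses none, then some index $j$ is selected, and $j$ cannot conflict with $i$. Some members of $\Theta_i$ and $\Theta_j$ then have parameters less than $w$ apart, so $\rho(t_j,T(\theta))<w+2\varepsilon$. Letting $w$ decrease to $\omega(r_1,r_2)$ completes the proof. ∎

### A.5. Proof of Theorem 3

Put $r_j=300k\ell_k/n_j$ and fix $w>\bar\omega(r_1,\dots,r_k)$. For a list $S\subset\{1,\dots,N\}$, let $\bar\Theta_S$ consist of the members whose index lies in $S$. Call $S$ *$j$-good* if $V_j(\bar\Theta_S)<w$. The full list is $0$-good.

By backward induction, $V_j(G)$ depends only on the projection of $G$ onto the coordinates $(i,f^{j+1},\dots,f^k)$. Consequently each $(j-1)$-good list $S$ has a design $\nu_S$ with the following property:

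(P) If $S'\subset S$, and there are kernels $g_i\in F_i$, $i\in S'$, with $H_{\nu_S}(g_i,g_{i'})\le r_j$ for all $i,i'\in S'$, then $S'$ is $j$-good.

To see this, apply the definition of $V_{j-1}$ to the confusable set $\{(i,f^1,\dots,f^k):i\in S',\ f^j=g_i\}$. It has the same projection as $\bar\Theta_{S'}$.

We construct probability measures $\pi_j$ on the $j$-good lists, starting from the point mass at the full list. At stage $j$, generate each observation independently by drawing $S$ from $\pi_{j-1}$ and then $X$ from $\nu_S$. Given the past, the triples $(S,X,Y)$ are i.i.d. with density $f^j(x,y)$ with respect to
$$\mu=\pi_{j-1}(dS)\,\nu_S(dx)\,\lambda(dy).$$

Let $\mathcal C$ consist of the families $c=(c_S)$, indexed by the support of $\pi_{j-1}$, in which $c_S$ is a probability density with respect to $\nu_S\otimes\lambda$ bounded by $B$. This set is convex and weakly compact in $L^2(\mu)$. Define
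$$S(c)=\Big\{i\in S:\ \inf_{f\in F_i}D_{\nu_S}(f,c_S)<r_j/4\Big\}.$$
By the triangle inequality and (P), $S(c)$ is $j$-good.

For $i\in S\setminus S(c)$, let $\phi_{c,i}(S,\cdot,\cdot)$ be the function given by Lemma 1 for the sets $F_i$ and $\{c_S\}$. Otherwise let it be zero. Then
$$\Psi(f,c;\phi_{c,i})\ge\frac{r_j}4\,\pi_{j-1}\{S:i\in S\setminus S(c)\}\qquad(f\in F_i).\tag{A.5}$$

Apply Lemma 2 with these $N$ tests and error probability $\delta/k$. Let $\pi_j$ be the law of $S(c)$ under $\pi_{j-1}\otimes Q$. If $i$ is the true index, then (A.5) shows that, with conditional probability at least $1-\delta/k$,
$$\pi_j\{S:i\notin S\}-\pi_{j-1}\{S:i\notin S\}\le\frac4{r_j}\cdot\frac{35\,\ell_k}{n_j}=\frac7{15k}.$$
Thus $\pi_k\{S:i\in S\}>1/2$ with probability at least $1-\delta$.

Output $t_{i'}$ for any $i'$ with $\pi_k\{S:i'\in S\}>1/2$, or $t_1$ if there is none. On the event above, some $k$-good list contains both $i$ and $i'$. Hence $\rho(t_i,t_{i'})<w$. ∎

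### A.6. Proof of Proposition 1

Define
$$F(t,\eta)=\{f\in F:\ M_f(t)-M_f(t')\le C\eta^{\alpha'}\text{ for all }t'\in\mathcal T\}.$$
This set is convex. It contains every $f$ with $|T(f)-t|\le\eta$, and its members satisfy $|T(f)-t|\le(C\eta^{\alpha'}/c)^{1/\alpha}$.

Choose $\eta$ so that the last quantity equals $\varepsilon/2$. Letting $t$ run through an $\eta$-net of $\mathcal T$ and discarding empty sets gives a cover with $N=O(\eta^{-d})$. If $\alpha=\alpha'$, then (C) holds with $A=\max\{1,(C/c)^{1/\alpha}\}$. ∎

### A.7. Proof of Theorem 4

*The exponents $a_1$ and $a_2$.* Theorem 1 bounds them above by the stated limits, since the moduli are nondecreasing in $r$. Conversely, (C) gives $(N,\varepsilon)$-covers with $N=O(\varepsilon^{-d})$. To attain an exponent $a>0$ below the stated limit, take $\varepsilon=n^{-a}$ and $\delta=1/n$. For two stages apply Theorem 2. For one stage apply Theorem 3, noting that $\bar\omega(r)\le\omega(r)+2\varepsilon$ when $k=1$.

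*The inequalities $a_k\le a_\infty\le b\le1$.* The first is immediate. If $\sup_xH_{\delta_x}(f,g)\le1/(4n)$, successive conditioning shows that the two laws of any sequential experiment with $n$ observations have Hellinger affinity at least $(1-1/(8n))^n\ge7/8$. Their total variation distance is then at most $1/2$. If $a$ is attained sequentially, it follows that $\omega_*(1/(4n))\le2Cn^{-a}$ for large $n$. Hence $a_\infty\le b$.

Next take $f,g$ with $T(f)\ne T(g)$, and divide the segment between them into $n$ equal parts. Consecutive endpoints have $\sup_xH_{\delta_x}\le2/n$. For one such pair, the parameters differ by at least $|T(f)-T(g)|/n$. Thus $b\le1$.

*The recursion.* We may assume $b>0$. Let $a$ be attained with $k$ stages, and let $0<\beta<b$. We show that every $a'$ with
$$a<a'<\frac{1+da}{d+1/\beta}\tag{A.6}$$
is attained with $k+1$ stages.

After $k$ stages we have a ball of radius $\Lambda=Cn^{-a}$ that contains $T(f)$ with probability tending to one, uniformly in $f$. By increasing $C$, we may take its center in a finite grid. Let $U$ be its intersection with $\mathcal T$, and put $\eta_0=n^{-a'}$.

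For each scale $\eta\in\{\eta_0,2\eta_0,4\eta_0,\dots\}$ with $\eta\le\Lambda$, take a maximal $\eta$-separated subset of $U$. A *match* at scale $\eta$ is a pair $t,t'$ in this subset with
$$3A\eta\le|t-t'|\le12A\eta .$$
Comparing volumes and summing over scales, the total number of matches is $J=O((\Lambda/\eta_0)^d)$.

In a match, members of $F(t,\eta)$ and $F(t',\eta)$ have parameters at least $\eta_0$ apart. If one of these sets is empty, declare its center the loser. Otherwise put $s=(\eta_0/2)^{1/\beta}$. For large $n$ we have $\omega_*(s)\le s^\beta<\eta_0$, so every pair from the two sets has $\sup_xH_{\delta_x}>s$.

The set of designs is weakly compact, and $H_\nu(f,g)$ is continuous and affine in $\nu$ and convex in $(f,g)$. The minimax theorem therefore gives one design with $H_\nu\ge s$ on $F(t,\eta)\times F(t',\eta)$.

Draw stage $k+1$ from the average of these designs, and decide each match by Lemma 1. The probability that a set containing the true kernel loses a match is at most $J\exp(-ns/(8J))$. This tends to zero, because $J$ is polynomial in $n$ and, by (A.6), $ns/J$ is at least a constant times a positive power of $n$.

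Call $u\in U$ *surviving* if $|u-t|>\eta$ for every loser $t$ at every scale $\eta$. With probability tending to one, $T(f)$ survives. Output a surviving point when there is one.

Suppose two surviving points $u,u'$ were at least $5A\eta_0$ apart. Choose a scale with $5A\eta\le|u-u'|<10A\eta$, and net points within $\eta$ of each. These net points form a match, and one of them lost, which is a contradiction. So the error is below $5A\eta_0$, and $a'$ is attained.

Since also $a_{k+1}\ge a_k$, letting $a\to a_k$ and $\beta\uparrow b$ gives $a_{k+1}\ge b(1+da_k)/(1+db)$. This is (3.1). It implies $a_k\to b$, and hence $a_\infty=b$. ∎

### A.8. Proof of Theorem 5

*The model.* Put $M=16^kkn$. By Bertrand's postulate, choose a prime $q$ with
$$4(knM+1)\le q\le8(knM+1).$$
Let $\mathcal P$ be the set of the $q^{kn}$ polynomials over $\mathbb F_q$ of degree less than $kn$. A *node* is a sequence $v\in\mathcal P^j$ with $0\le j\le k$. The design points are the nodes, the subsets $E\subset\mathbb F_q$ with $|E|\le M$, and one further point $*$.

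For $s\in\mathbb F_q$ and $P=(P_1,\dots,P_k)\in\mathcal P^k$, define a kernel $f_{s,P}$ by the following responses, where $\bot$ is a blank symbol.

- At a node $v$ of length $j$, the response is $\bot$ unless $v=(P_1,\dots,P_j)$. In that case it is $P_{j+1}$ if $j<k$, and $s$ if $j=k$.
- At a subset $E$, the response is $s$ if $s\in E$, and $\bot$ otherwise.
- At $*$, the response is $(j,\chi,\chi(P_1,\dots,P_j))$. Here $j$ is uniform on $\{1,\dots,k\}$, and $\chi$ is an independent, uniformly random function from the nodes to $\{-1,1\}$.

For $s\in\mathbb F_q$ and $y\in\mathbb F_q^k$, let $\Theta_{s,y}$ consist of the pairs $(s,\pi)$ in which $\pi$ is a probability measure on $\{P:P_j(s)=y_j\text{ for all }j\}$. The kernel of $(s,\pi)$ is $\int f_{s,P}\,\pi(dP)$, and $T(s,\pi)=s$. The model is the union of these $q^{k+1}$ convex pieces. This proves (a).

*Proof of (b).* Define $r$ by $2k\sqrt r=4^{-k-2}$. Write $\pi(v)$ for the probability that $P$ begins with $v$. The experimenter will use point masses as designs. At the chosen point, members of a confusable set then have response laws within $\sqrt r$ in total variation.

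First choose $*$, and let $G_1$ be a nonempty confusable set. For a node $v$ of positive length, multiply the returned sign by $\chi(v)1\{j=|v|\}$. This statistic is bounded by one and has mean $\pi(v)/k$. So the values of $\pi(v)$ differ by at most $4^{-k-2}$ across $G_1$.

Fix a member $(s_0,\pi_0)$ of $G_1$. Take a longest node $v$ with $\pi_0(v)\ge4^{-|v|}$; the empty node satisfies this inequality. Put $\tau=4^{-|v|}$. Every member of $G_1$ has
$$\pi(v)\ge15\tau/16,\qquad \pi(v')\le5\tau/16\ \text{ for every one-step extension }v'\text{ of }v.$$

Next choose $v$, and let $G_2\subset G_1$ be a nonempty confusable set. If $|v|=k$, members with different $s$ have response laws at least $15\tau/16>\sqrt r$ apart. In this case $T$ is constant on $G_2$.

If $|v|<k$, fix $(s_1,\pi_1)\in G_2$ and put $p(P')=\pi_1(v,P')$ for $P'\in\mathcal P$. This measure has total mass between $15\tau/16$ and $1$, and atoms at most $5\tau/16$. Under any member $(s,\pi)$ of $G_2$, all polynomials returned at $v$ take one common value at $s$. Since $\sqrt r\le\tau/16$, the polynomials with that value at $s$ have $p$-mass at least $14\tau/16$. Hence
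$$(p\otimes p)\{(P',P''):P'\ne P'',\ P'(s)=P''(s)\}\ge\frac{14\tau}{16}\cdot\frac{9\tau}{16}\ge\frac{\tau^2}3 .$$
Distinct polynomials agree at fewer than $kn$ points. Summing over $s\in T(G_2)$ therefore gives $|T(G_2)|\le3kn/\tau^2\le M$.

In either case, finally choose the subset $E=T(G_2)$. Its response is $s$, so $T$ is constant on every confusable subset of $G_2$. Thus $\omega(r,r,r)=0$.

*Proof of (c).* Let the truth be $f_{s,P}$, with $s$ and $P$ independent and uniform. Draw in advance a pair $(j_u,\chi_u)$ for each of the $kn$ observation slots $u$. Condition on these pairs and on the procedure's auxiliary randomness.

For $z\in\{-1,1\}^{kn}$, define a *simulated run* of the procedure as follows. In stage $i$:

- the point $*$ in slot $u$ returns $(j_u,\chi_u,z_u)$;
- subsets, and nodes of length at least $i$, return $\bot$;
- nodes of length less than $i$ return their true response.

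A simulated run does not depend on $s$. For fixed $z$, its stage $i$ design points depend only on $P_1,\dots,P_{i-1}$. Any one of them is therefore a prefix of $P$ of length at least $i$ with probability at most $q^{-kn}$. The probability that this happens for some $z$ and some slot is at most
$$kn\,(2/q)^{kn}\le2kn/q\le1/4 .$$

Now take the true signs $z_u=\chi_u(P_1,\dots,P_{j_u})$. The resulting simulated run is still independent of $s$. The probability that $s$ lies in a queried subset, or equals the output, is at most $(knM+1)/q\le1/4$.

Outside these two events, induction over the stages shows that the actual run coincides with this simulated run, and its output is wrong. The average error probability is thus at least $1/2$, and so is the maximal one. ∎
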